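\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\mbN}{{\mathbb{N}}}
\newcommand{\mbZ}{{\mathbb{Z}}}
\newcommand{\mbR}{{\mathbb{R}}}
\newcommand{\mcF}{{\mathcal{F}}}
\newcommand{\mcL}{{\mathcal{L}}}
\newcommand{\cov}{{\mathrm{cov}}}
\newcommand{\Esp}{{\mathrm{E}}}
\newcommand{\Prob}{{\mathrm{P}}}
\newcommand{\defin}{:=}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1\, }}{\hfill{\small$\Box$}\par\medskip}

\begin{document}

\noindent
\textbf{\huge A short proof of the limit theorem}

\smallskip
\noindent
\textbf{\huge for explosive PAR(1) time series}

\smallskip
\noindent
\textbf{\huge under strong mixing}

\vspace{10mm}

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
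\textbf{Abstract : }
Dehay (2015) established the strong consistency and the joint limiting distribution of the least squares estimators in an explosive periodic autoregression $X_k=a_kX_{k-1}+u_k$ driven by a strongly mixing innovation. We give a short and elementary proof of this theorem. Along almost every path, the series is an exponential trend plus a term of at most linear growth. The distance formula for inversion in a sphere then allows us to replace the regressors by this trend in a single step. The separate study of the numerator and the denominator of the estimator is no longer needed, nor are the moment estimates on which that study rests.

\bigskip
\noindent
\textbf{M.S.C 2020:} 62M10, 60F05.

\vspace{10mm}

\section{Introduction}
Periodic autoregressive (PAR) models describe observations whose dynamics change with the season. They are used in econometrics, climatology and signal processing (see e.g. Franses and Paap 2004; Gardner et al. 2006; and references therein). A model of order 1 is explosive when the product $\phi$ of its coefficients over one period satisfies $|\phi|>1$. The least squares estimators (LSE) then converge at an exponential rate, and the scaled errors behave like ratios of two weighted sums of innovations.

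For constant coefficients and independent innovation this goes back to White (1958) and Anderson (1959). Later work concerns strong consistency (Lai and Wei 1983), heavy tails (Datta 1995), Gaussian innovation with long memory (Boutahar 2002), stable convergence (H\"ausler and Luschgy 2015) and periodic coefficients with independent innovation (Aknouche 2015).

The theorem considered here is due to Dehay (2015, Theorem 1). It covers PAR(1) models with strongly mixing innovation, and requires no mixing rate. Its proof follows Anderson's plan, in which the numerator and the denominator of the error are studied one at a time. The denominator is handled by a variance estimate and the Toeplitz lemma. The numerator is split into four sums, with cuts at a quarter and at a half of the sample, and each sum is estimated in mean and almost surely. A second blocking argument, with the Cram\'er--Wold device, gives the joint convergence. Recently Blumensaat (2026) treated constant coefficients under strong mixing. He also finds the behaviour of the numerator and of the denominator separately (his Lemma 2.2), after a series of moment bounds (his Lemmas A.3 and A.4).

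In this paper the ratio is kept whole. The error of the LSE is the scalar product of the vector of innovations with $x/\|x\|^2$, where $x$ is the vector of regressors. The map $x\mapsto x/\|x\|^2$ is the inversion in the unit sphere, and it divides the distance between $x$ and $y$ exactly by $\|x\|\,\|y\|$. For explosive regressors this factor is of order $\phi^{2n}$ after $n$ periods. A crude pathwise bound is therefore enough to replace $x$ by a geometric progression, for which the ratio is explicit. This gives the consistency and an almost sure expansion of the error together. The limiting distribution follows from the expansion and one covariance inequality.

The ingredients are classical, and the contribution is the way they shorten the proof. The exponential trend appears in Anderson (1959) and Dehay (2015), and explosive series are studied pathwise by Lai and Wei (1983). The inversion formula belongs to Euclidean geometry, and is the one-column form of the perturbation bounds for pseudo-inverses (Wedin 1973); we have not seen it used for explosive autoregressions. The reason for the independence in the limit, namely that the two weighted sums depend on opposite ends of the sample, is Anderson's, and was carried over to mixing innovation by Dehay. We express it with a fixed cut, as is usual for limit theorems that are mixing in the sense of R\'enyi (see e.g. Aldous and Eagleson 1978).

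Section~\ref{sect:background} fixes the model and the notation, and Section~\ref{sect:paths} describes the paths. Dehay's theorem is stated in Section~\ref{sect:LSE}. In Section~\ref{sect:phi} the same method is applied to the estimation of $\phi$. All the proofs are in the Appendix, and they use no result from the papers quoted above.

\section{Background~: model and notation}\label{sect:background}
Let $P\geq1$ be an integer and let
\begin{equation}\label{model}
X_k=a_kX_{k-1}+u_k,\qquad k=1,2,\dots
\end{equation}
The real sequence $\{a_k:k\in\mbZ\}$ has period $P$. The innovation $\{u_k\}$ is real, square integrable and periodically distributed, which means that $\{u_{k+P}:k\geq1\}$ and $\{u_k:k\geq1\}$ have the same law. The initial value $X_0$ is any real random variable. Put
$$A_s^r\defin\prod_{j=s}^ra_j\quad(s\leq r),\qquad A_s^{s-1}\defin1,\qquad\phi\defin A_1^P,$$
so that $A_1^{jP+r}=\phi^jA_1^r$. Throughout the paper $|\phi|>1$. In particular no $a_k$ is zero.

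We write $\mcL[\cdot]$ for a law, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. In almost sure statements the constant implied by $O(\cdot)$ may depend on the path.

\section{Explosive behaviour of the paths}\label{sect:paths}
The next proposition contains all that we need about the growth of $\{X_k\}$.

\begin{proposition}\label{prop:paths}
Almost surely, the series $\zeta\defin\sum_{i\geq1}u_i/A_1^i$ converges absolutely and, with $W\defin X_0+\zeta$,
$$u_k=O(k)\qquad\mbox{and}\qquad X_k=A_1^k\,W+O(k)\qquad\mbox{as }k\to\infty.$$
\end{proposition}

\noindent
\textbf{Remark}\quad Grouping the terms by periods gives
$\zeta=\sum_{l\geq0}\phi^{-l-1}\sum_{s=1}^PA_{s+1}^Pu_{lP+s}$. Thus $\zeta$ is the variable of the same name in Dehay (2015).

\section{Least squares estimation of the coefficients}\label{sect:LSE}
Given $X_0,\dots,X_{nP}$, the LSE of $a_r$, $r=1,\dots,P$, is
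$$\what{a}_r\defin\frac{\sum_{j=0}^{n-1}X_{jP+r-1}X_{jP+r}}{\sum_{j=0}^{n-1}(X_{jP+r-1})^2},$$
with the convention $0/0=0$. Its error will be expressed through the vector $S_n=\big(S_n^{(1)},\dots,S_n^{(P)}\big)$, where
\begin{equation}\label{def:S}
S_n^{(r)}\defin\sum_{j=0}^{n-1}\phi^{j-n}u_{jP+r}=\sum_{j=1}^{n}\phi^{-j}u_{(n-j)P+r}.
\end{equation}

Let $\mcF^k\defin\sigma(X_0,u_j:j\leq k)$ and $\mcF_k\defin\sigma(u_j:j\geq k)$. The strong mixing condition reads

\medskip\noindent
(\textbf{M})\qquad$\alpha(n)\defin\sup\big|\Prob[A\cap B]-\Prob[A]\Prob[B]\big|\to0$ \emph{as $n\to\infty$, where the supremum runs over $k\in\mbN$, $A\in\mcF^k$ and $B\in\mcF_{k+n}$.}

\medskip
To describe the limit, let $\{u_k^*:k\geq0\}$ be a time-reversed copy of the innovation, independent of $(X_0,\{u_k\})$:
\begin{equation}\label{reversal}
\mcL\big[u_0^*,\dots,u_{nP-1}^*\big]=\mcL\big[u_{nP},\dots,u_1\big],\qquad n\geq1.
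\end{equation}
These laws are consistent by periodicity, so such a sequence exists on an extension of the probability space. Define $\zeta^*=(\zeta_1^*,\dots,\zeta_P^*)$ by
$$\zeta_r^*\defin\sum_{j=1}^\infty\phi^{-j}u_{jP-r}^*.$$
Since $\Esp|u_k^*|$ is bounded, these series converge absolutely almost surely. The vector $\zeta^*$ is independent of $(X_0,\zeta)$.

\begin{theorem}\label{thrm:main}
{\rm(i)} Almost surely on the event $\{X_0+\zeta\neq0\}$, for $r=1,\dots,P$, we have $\what{a}_r\to a_r$ and
\begin{equation}\label{expansion}
\phi^n\big(\what{a}_r-a_r\big)=\frac{(\phi^2-1)S_n^{(r)}}{A_1^{r-1}(X_0+\zeta)}+O\big(n^3|\phi|^{-n}\big).
\end{equation}
{\rm(ii)} If $\Prob[X_0+\zeta=0]=0$ and {\rm(\textbf{M})} holds, then
$$\lim_{n\to\infty}\mcL\Big[\phi^n\big(\what{a}_r-a_r\big):r=1,\dots,P\Big]=\mcL\left[\frac{(\phi^2-1)\zeta_r^*}{A_1^{r-1}(X_0+\zeta)}:r=1,\dots,P\right].$$
\end{theorem}

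\noindent
\textbf{Remarks}

\smallskip\noindent
1) The consistency and part (ii) form Theorem 1 of Dehay (2015). That paper also assumes that the innovation is centered and that $X_0$ is square integrable. Neither assumption is needed here. For $P=1$, expansion~(\ref{expansion}) with remainder $o(1)$ is in Blumensaat (2026, Theorem 2.1).

\smallskip\noindent
2) Moments serve only to bound the growth of $u_k$ and $u_k^*$. Suppose merely that $\Esp\log^+|u_r|<\infty$ for $r=1,\dots,P$ (compare Datta 1995 for independent innovation). By the Borel--Cantelli lemma, $u_k$ and $u_k^*$ are then almost surely $O(e^{\epsilon k})$ for every $\epsilon>0$. The proofs apply with these bounds in place of the polynomial ones. So Theorem~\ref{thrm:main} remains true, the remainder in~(\ref{expansion}) being $O(e^{\epsilon n}|\phi|^{-n})$ for every $\epsilon>0$.

\section{Estimation of $\phi$}\label{sect:phi}
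Dehay (2015) also studies two estimators of $\phi$. The first is $\wtilde{\phi}\defin\what{a}_1\cdots\what{a}_P$. Since
$$\wtilde{\phi}-\phi=\sum_{r=1}^P\what{a}_1\cdots\what{a}_{r-1}\big(\what{a}_r-a_r\big)A_{r+1}^P,$$
it is strongly consistent on $\{W\neq0\}$. Under the assumptions of Theorem~\ref{thrm:main}(ii), the same identity shows that $\phi^n\big(\wtilde{\phi}-\phi\big)$ converges in distribution to $(\phi^2-1)W^{-1}\sum_{r=1}^PA_{r+1}^P\zeta_r^*$.

The second comes from the regression of $X_k$ on $X_{k-P}$:
$$\what{\phi}\defin\frac{\sum_{k=P+1}^{nP}X_kX_{k-P}}{\sum_{k=P+1}^{nP}(X_{k-P})^2}.$$
Our argument applies to it as well. Put
$$D\defin\sum_{r=1}^P\big(A_{r+1}^P\big)^{-2}\qquad\mbox{and}\qquad
\xi^*\defin\sum_{r=1}^P\sum_{k=0}^{P-1}\frac{A_{r-k+1}^r}{A_{r+1}^P}\sum_{j=1}^\infty\phi^{-j}u_{jP-r+k}^*.$$

\begin{theorem}\label{thrm:phi}
Almost surely on $\{X_0+\zeta\neq0\}$ we have $\what{\phi}\to\phi$. If $\Prob[X_0+\zeta=0]=0$ and {\rm(\textbf{M})} holds, then
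$$\lim_{n\to\infty}\mcL\big[\phi^n\big(\what{\phi}-\phi\big)\big]=\mcL\left[\frac{(\phi^2-1)\,\xi^*}{D\,(X_0+\zeta)}\right].$$
\end{theorem}

This is Theorem 2 of Dehay (2015), with one correction. In the arXiv version the factor $A_{r+1}^P$ in $\xi^*$ is printed as a multiplier. The weight that arises in the proof, there as here, is $A_1^r/\phi=1/A_{r+1}^P$.

\section*{Conclusion}
The limit theorem for explosive PAR(1) time series reduces to two facts. The first is deterministic: on a path where the innovation grows slowly and $W\neq0$, the error of the LSE is, up to a negligible term, that of a regression on a geometric progression. The second is that $S_n$ forgets any fixed number of initial innovations, so that under mixing it becomes independent of $W$. Models of higher order, whose regressors may grow at several different rates, are not covered by this argument.

\section*{Appendix}
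\subsubsection*{Proof of Proposition~\ref{prop:paths}}
Since $\Esp[u_k^2]$ is bounded, $\sum_ku_k^2/k^2$ has finite expectation. Hence almost surely there is a finite $K$ such that $|u_k|\leq Kk$ for all $k\geq1$.

Let $\rho\defin|\phi|^{-1/P}<1$. The positive numbers $\rho^i|A_{k+1}^{k+i}|$ are periodic in $k$ and in $i$, so $1/|A_{k+1}^{k+i}|\leq c\rho^i$ for some constant $c$. Thus the series $\zeta$ converges absolutely. Dividing~(\ref{model}) by $A_1^k$ and summing, we get
\begin{equation}\label{def:Wk}
W_k\defin\frac{X_k}{A_1^k}=X_0+\sum_{i=1}^k\frac{u_i}{A_1^i}\longrightarrow W,
\end{equation}
and therefore
$$\big|X_k-A_1^kW\big|=\bigg|\sum_{i\geq1}\frac{u_{k+i}}{A_{k+1}^{k+i}}\bigg|\leq cK\sum_{i\geq1}(k+i)\rho^i=O(k).$$
\hfill{\small$\Box$}

\subsubsection*{Proof of Theorem~\ref{thrm:main}}
We use one lemma for each part of the theorem.

\begin{lemma}\label{lemm:inversion}
For vectors $x\neq0$, $y\neq0$ and $e$ of a Euclidean space,
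$$\left|\frac{\langle x,e\rangle}{\|x\|^2}-\frac{\langle y,e\rangle}{\|y\|^2}\right|\leq\frac{\|x-y\|\,\|e\|}{\|x\|\,\|y\|}.$$
\end{lemma}

\begin{proof}
This follows from the Cauchy--Schwarz inequality and the identity
$$\left\|\frac{x}{\|x\|^2}-\frac{y}{\|y\|^2}\right\|^2=\frac{\|y\|^2-2\langle x,y\rangle+\|x\|^2}{\|x\|^2\|y\|^2}=\frac{\|x-y\|^2}{\|x\|^2\|y\|^2}.$$
\end{proof}

\begin{lemma}\label{lemm:forget}
Assume {\rm(\textbf{M})}. Let the random vectors $T_n$ converge in distribution to a vector $T^*$ independent of $W$. Suppose that for each fixed $m$ there are $\mcF_m$-measurable vectors $T_{n,m}$ such that $T_n-T_{n,m}\to0$ almost surely as $n\to\infty$. Then $(W,T_n)$ converges in distribution to $(W,T^*)$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be Lipschitz functions with values in $[0,1]$. The variable $g(W_k)$ is $\mcF^k$-measurable and $f(T_{n,2k})$ is $\mcF_{2k}$-measurable. Writing each of them in the form $U=\int_0^1\mathbf{1}_{\{U>s\}}\,ds$ shows that their covariance is at most $\alpha(k)$ in absolute value. Moreover $|\cov[Y,U]|\leq\Esp|Y|$ whenever $0\leq U\leq1$. Hence
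$$\big|\cov[g(W),f(T_n)]\big|\leq\alpha(k)+\Esp\big|g(W)-g(W_k)\big|+\Esp\big|f(T_n)-f(T_{n,2k})\big|.$$
Let $n\to\infty$ and then $k\to\infty$. By bounded convergence, (\ref{def:Wk}) and (\textbf{M}), the covariance tends to 0, so
$$\Esp[g(W)f(T_n)]\longrightarrow\Esp[g(W)]\,\Esp[f(T^*)].$$
By linearity in $f$ and in $g$ this extends to complex exponentials. Thus the characteristic function of $(W,T_n)$ converges to that of $(W,T^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:main}.]
(i) Fix $r$, and a path with $W\neq0$ on which Proposition~\ref{prop:paths} holds. Consider the vectors of $\mbR^n$
$$x=\big(X_{jP+r-1}\big)_{0\leq j<n},\qquad y=A_1^{r-1}W\,\big(\phi^j\big)_{0\leq j<n},\qquad e=\big(u_{jP+r}\big)_{0\leq j<n}.$$
By the proposition, the coordinates of $e$ and of $x-y$ are uniformly $O(n)$. Therefore
\begin{equation}\label{sizes}
\|e\|=O(n^{3/2}),\qquad\|x-y\|=O(n^{3/2}),\qquad1/\|y\|=O(|\phi|^{-n}).
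\end{equation}
In particular $\|x\|\geq\|y\|/2$ for large $n$. By~(\ref{model}) we then have $\what{a}_r-a_r=\langle x,e\rangle/\|x\|^2$, so $|\what{a}_r-a_r|\leq\|e\|/\|x\|\to0$. Furthermore Lemma~\ref{lemm:inversion} gives
$$\what{a}_r-a_r=\frac{\langle y,e\rangle}{\|y\|^2}+O\big(n^3\phi^{-2n}\big)
=\frac{1}{\phi^n-\phi^{-n}}\cdot\frac{(\phi^2-1)S_n^{(r)}}{A_1^{r-1}W}+O\big(n^3\phi^{-2n}\big).$$
Multiplying by $\phi^n-\phi^{-n}$ and absorbing $\phi^{-n}(\what{a}_r-a_r)$ in the remainder, we obtain~(\ref{expansion}).

\medskip\noindent
(ii) By~(\ref{def:S}) and~(\ref{reversal}), $S_n$ has the law of $\big(\sum_{j=1}^n\phi^{-j}u_{jP-r}^*:r=1,\dots,P\big)$, so it converges in distribution to $\zeta^*$. For fixed $m$, deleting from $S_n$ the terms in $u_1,\dots,u_{m-1}$ changes it by $O(|\phi|^{-n})$ and leaves an $\mcF_m$-measurable vector. By Lemma~\ref{lemm:forget}, $(W,S_n)$ converges in distribution to $(W,\zeta^*)$. Since $\Prob[W=0]=0$, the result follows from~(\ref{expansion}) by the continuous mapping theorem and Slutsky's lemma.
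\end{proof}

\subsubsection*{Proof of Theorem~\ref{thrm:phi}}
Iterating~(\ref{model}) over one period gives, for $j\geq1$,
$$X_{jP+r}=\phi X_{(j-1)P+r}+V_j^{(r)},\qquad V_j^{(r)}\defin\sum_{k=0}^{P-1}A_{r-k+1}^ru_{jP+r-k}.$$
Take the vectors indexed by $1\leq j<n$ and $1\leq r\leq P$
$$x=\big(X_{(j-1)P+r}\big),\qquad y=W\big(\phi^j/A_{r+1}^P\big),\qquad e=\big(V_j^{(r)}\big).$$
As $A_1^{(j-1)P+r}=\phi^j/A_{r+1}^P$, Proposition~\ref{prop:paths} shows that they satisfy~(\ref{sizes}) almost surely on $\{W\neq0\}$. On this event, as before, $\what{\phi}-\phi$ equals $\langle x,e\rangle/\|x\|^2$ for large $n$ and tends to 0. Next,
$$\|y\|^2=W^2D\,\frac{\phi^{2n}-\phi^2}{\phi^2-1}\qquad\mbox{and}\qquad\langle y,e\rangle=W\phi^nT_n,$$
where
$$T_n\defin\sum_{r=1}^P\sum_{k=0}^{P-1}\frac{A_{r-k+1}^r}{A_{r+1}^P}\sum_{j=1}^{n-1}\phi^{-j}u_{(n-j)P+r-k}.$$
Hence Lemma~\ref{lemm:inversion} yields, in the same way as for~(\ref{expansion}),
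$$\phi^n\big(\what{\phi}-\phi\big)=\frac{(\phi^2-1)\,T_n}{D\,W}+O\big(n^3|\phi|^{-n}\big).$$
By~(\ref{reversal}), $T_n$ converges in distribution to $\xi^*$. Each fixed $u_i$ enters $T_n$ with a coefficient $O(|\phi|^{-n})$, so Lemma~\ref{lemm:forget} applies, and we conclude as in part (ii) above.
\hfill{\small$\Box$}

\end{document}
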